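# An adaptive trust region BFGS method with complexity Õ(ε^{-3/2}) for nonconvex functions with bounded Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose an adaptive trust region radius for the BFGS method. Each iteration solves a trust region subproblem, searches along its solution, and applies the BFGS formula to the actual step and gradient change. The only safeguard on the matrices is an arbitrarily small floor on their eigenvalues. If the objective function on $R^n$ is bounded below and its Hessian is bounded and Lipschitz continuous, the gradient norm falls to $\epsilon$ within $\tilde O(n+\sqrt n\,\epsilon^{-3/2})$ function and gradient evaluations. Neither convexity nor boundedness of the BFGS matrices is assumed, and the Lipschitz constant of the gradient enters only through logarithms. If the function is also convex with a bounded level set, the floor can be omitted and the bound becomes $\tilde O(n+\sqrt n\,\epsilon^{-1/2})$. If the iterates converge to a point with positive definite Hessian, the method reduces to classical BFGS and converges super-linearly.

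**Keywords.** Adaptive trust region method, BFGS update, nonconvex optimization, worst-case complexity, super-linear convergence.

## 1. Introduction

Trust region methods and the BFGS update are two standard tools of nonlinear optimization. They are often used together, but little is known about how fast the combination works far from a solution.

We study the problem
$$\min f(x),\quad x\in R^n, \tag{1}$$
where $f$ is twice continuously differentiable and possibly nonconvex. We write

- $g(x)=\nabla f(x)$ and $H(x)=\nabla^2f(x)$, with values $f_k,g_k,H_k$ at the iterate $x_k$;
- $F=f_0-\inf f$;
- $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the nuclear norm;
- $X\succeq Y$ when $X-Y$ is positive semidefinite, and $[X]_+$ for the positive part of a symmetric matrix;
- $\tilde O$ for bounds that hold up to powers of logarithms.

A trust region method computes its trial step from the subproblem
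$$\min\ m_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t. }\|d\|\le\alpha_k. \tag{2}$$
Adaptive methods obtain the radius $\alpha_k$ from the current model. Following Sartenaer [21] and Zhang, Zhang and Liao [23], Shi, Zhang and Shen [22] proposed
$$\alpha_k=-c^p\,\frac{g_k^Tq}{q^T\hat B_kq}\,\|q\|. \tag{3}$$
Here $0<c<1$, $p$ counts rejected trials, $\hat B_k$ is a shift of $B_k$, and $q$ is any direction whose angle with $-g_k$ is bounded away from a right angle. They proved global convergence for bounded $\{B_k\}$ and super-linear convergence under the Dennis–Moré condition. Their best numerical results came from BFGS matrices with $q=-B_k^{-1}g_k$, for which these hypotheses were not verified. This raises the question of whether an adaptive radius can make BFGS provably fast on nonconvex problems.

BFGS with a line search can fail on nonconvex functions [5, 16]. A cautious update restores convergence [14]. Trust region methods converge if $\|B_k\|$ grows at most linearly [19], but under that hypothesis alone their complexity can be exponential [7]. The best published bounds that we know for BFGS-type methods on nonconvex functions have the order $\epsilon^{-2}$ of steepest descent; see, for example, [24]. For convex functions a rate $O(1/k)$ is proved in [6]. The global bounds of [12] for strongly convex functions depend polynomially on the condition number.

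With exact Lipschitz Hessians, Newton's method may still need nearly $\epsilon^{-2}$ iterations [4]. Cubic regularization needs $O(\epsilon^{-3/2})$ [18], which is the optimal dimension-free order [3]. Several methods improve on $\epsilon^{-2}$ by building a Hessian approximation from gradients.

- The order $n^{1/4}\epsilon^{-13/8}$ is attained with an online learning update [11], and with a scaled PSB update and momentum [15].
- Finite differences give $\sqrt n\,\epsilon^{-3/2}$ [8], and $n^{1/3}\epsilon^{-3/2}$ when combined with acceleration [1].
- Mokhtari and Patitucci [17] obtain a bound of the last form, with a problem-dependent parameter in place of $n$, in their quasi-Newton proximal extragradient framework.

BFGS faces a particular obstacle: its matrices are positive definite, so they cannot approximate an indefinite Hessian.

In this paper we show that BFGS nevertheless attains the order of cubic regularization, up to logarithms, when it is combined with a suitable radius, a line search and an arbitrarily small eigenvalue floor. Suppose that $H$ is bounded and is $M$-Lipschitz in the nuclear norm. For every value of a parameter $\sigma>0$, the method reaches $\|g_k\|\le\epsilon$ within
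$$\tilde O\Big(n+\big(\sqrt\sigma+M/\sqrt\sigma\big)F\epsilon^{-3/2}\Big)$$
evaluations. It uses no restarts, finite differences or momentum, and no update is skipped or damped. We know of no earlier bound of this order for a BFGS method. The dependence on $n$ is in general $\sqrt n$, which matches [8] but not [1].

The proof constructs a matrix that lies above both $B_k$ and the Hessian. Where this majorant is nearly tight along the steps, the radius contracts geometrically. Two determinant estimates show that the remaining iterations are few.

Several ingredients come from earlier work. Determinant arguments for BFGS are classical [2]. Rodomanov and Nesterov [20] use the fact that the update preserves majorization of a positive definite matrix. Hamad and Hinder [10] require a decrease proportional to gradient norm times step length. Gertz [9] searches along a trust region step before the BFGS update, and our bracketing procedure is the one in [13].

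Section 2 gives the algorithm and its properties. Section 3 proves the complexity bound and global convergence. Section 4 treats convex functions and super-linear convergence, and Section 5 concludes.

## 2. New algorithm and some properties

We assume that

**(A1).** $f$ is bounded below and $\|H(x)\|\le L$ on $R^n$.

**(A2).** $\|H(x)-H(z)\|_*\le M\|x-z\|$ for all $x,z\in R^n$.

**Remark 2.1.** If $H$ is $M_2$-Lipschitz in the spectral norm, then (A2) holds with $M=nM_2$. The constant can be much smaller. For $f(x)=\frac1N\sum_{i=1}^N\varphi_i(w_i^Tx)$ with $\|w_i\|\le1$ and $|\varphi_i'''|\le1$, it holds with $M=1$ in every dimension.

For $B_k\succ0$, the predicted reduction at radius $\alpha$ is
$$P_k(\alpha)=\max\{-m_k(d):\|d\|\le\alpha\}.$$
This function is concave, nondecreasing and bounded, and $P_k(\alpha)/\alpha$ decreases strictly from $\|g_k\|$ to $0$. For $0<s<\|g_k\|$, let $\Delta_k(s)$ be the unique positive solution of
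$$P_k(\alpha)=s\alpha .$$
Thus $\Delta_k(s)$ is the largest radius at which the model predicts a decrease of $s$ per unit of radius.

The step $d$ must satisfy
$$f(x_k+d)\le f_k+\eta g_k^Td, \tag{4}$$
$$(g(x_k+d)-g_k)^Td\ge\delta_k\|d\|\min\{\|d\|,R_k\}, \tag{5}$$
where $\delta_k$ and $R_k$ are defined below.

**Algorithm (B).**

*Step 0.* Choose $x_0$, $B_0\succ0$, $\epsilon\ge0$, $\sigma>0$, $\eta,\tau\in(0,\frac14]$, $\theta\in(0,\frac1{250}]$ and $\nu\in[0,\theta/n]$. Set $k:=0$, $j:=0$ and $G:=\|g_0\|$.

*Step 1.* If $\|g_k\|\le\epsilon$, stop. If $\|g_k\|\le G/2$, set $j:=j+1$ and $G:=\|g_k\|$. Put
$$G_k=G,\qquad\gamma_k=\frac{\tau G}{j+1},\qquad R_k=\sqrt{\gamma_k/\sigma},\qquad\delta_k=\frac{\theta\gamma_k}{2R_k}.$$

*Step 2.* If $P_k(R_k)\ge\theta\gamma_kR_k$, set $\alpha_k=\Delta_k(\theta\gamma_k)$ and call the iteration *long*. Otherwise set $\alpha_k=\Delta_k(\gamma_k)$ and call it *short*. Let $q_k$ solve (2).

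*Step 3.* Start from $t=1$, $t^-=0$, $t^+=\infty$, and test $d=tq_k$. If (4) fails, set $t^+:=t$. If (4) holds and (5) fails, set $t^-:=t$. In either case repeat the test, with $t:=2t$ if $t^+=\infty$ and $t:=(t^-+t^+)/2$ otherwise. When both conditions hold, put $t_k=t$, $d_k=t_kq_k$, $x_{k+1}=x_k+d_k$ and $y_k=g_{k+1}-g_k$.

*Step 4.* Compute
$$\bar B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{y_k^Td_k}.$$
If $\lambda_{\min}(\bar B_{k+1})<\nu\delta_k$, set $B_{k+1}=\bar B_{k+1}+\nu\delta_kI$. Otherwise set $B_{k+1}=\bar B_{k+1}$. Set $k:=k+1$ and go to Step 1.

The choice $\nu=0$ switches the floor off. Our last assumption is

**(A3).** Either $\nu>0$ or $f$ is convex.

The sequences $G_k$, $\gamma_k$ and $\delta_k$ are nonincreasing, and $\|g_k\|>G_k/2\ge2\gamma_k$. Hence Step 2 is well defined.

**Remark 2.2.** Suppose that $-g_k^Tq\ge2s\|q\|>0$. Minimizing $m_k$ along $q$ shows that $\Delta_k(s)$ is at least the radius (3) with $p=0$ and $\hat B_k=B_k$. In particular, $q_k=-B_k^{-1}g_k$ whenever the cosine of the angle between this direction and $-g_k$ is at least $2\gamma_k/\|g_k\|$. This threshold is less than $4\tau/(j+1)$. The radius therefore changes the BFGS direction only when an angle condition fails.

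The solution of (2) satisfies, for some $\mu_k\ge0$,
$$(B_k+\mu_kI)q_k=-g_k,\qquad\mu_k(\alpha_k-\|q_k\|)=0. \tag{6}$$
Put $\pi_k=-g_k^Tq_k$. Then $\pi_k\ge q_k^TB_kq_k$ and $\pi_k\ge P_k(\alpha_k)$. It follows that
$$\pi_k\ge\theta\gamma_k\max\{\|q_k\|,R_k\}\quad\text{in a long iteration}, \tag{7}$$
$$\pi_k\ge\gamma_k\alpha_k\ge\gamma_k\|q_k\|,\quad\frac{2\gamma_k}{\|B_k\|}\le\alpha_k<R_k\quad\text{in a short iteration}. \tag{8}$$
The lower bound on $\alpha_k$ comes from $P_k(\alpha)\ge\alpha\|g_k\|-\frac12\alpha^2\|B_k\|$.

**Lemma 2.3.** *If (A1) holds, then Algorithm (B) is well defined, and Step 3 makes at most*
$$4+2\log_2\Big(1+\frac F{\eta\pi_k}\Big)+\log_2\Big(1+\frac{L\|q_k\|^2}{\pi_k}\Big)$$
*trials.*

*Proof.* Let $\varphi(t)=f(x_k+tq_k)$ and $\bar t=1+F/(\eta\pi_k)$. Every $t$ satisfying (4) is at most $\bar t$. Thus the doubling takes at most $2+\log_2\bar t$ trials, and the first finite bracket has length at most $\bar t$.

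If (5) fails at $t$, then $\varphi'(t)+\pi_k<\delta_kR_k\|q_k\|\le\pi_k/2$ by (7) and (8). Hence $\varphi'(t^-)<-\pi_k/2$, and this also holds when $t^-=0$. A bracket of finite length $h=t^+-t^-$ therefore satisfies
$$-\eta\pi_kh<\varphi(t^+)-\varphi(t^-)\le-\tfrac12\pi_kh+\tfrac12L\|q_k\|^2h^2,$$
so $h>\pi_k/(2L\|q_k\|^2)$. Each unsuccessful bisection halves $h$, which gives the count. Finally, (5) implies $y_k^Td_k>0$, so $B_{k+1}\succ0$. ∎

In the rest of this section, (A1)–(A3) hold, $\epsilon>0$, and iterations $0,\dots,K-1$ have been carried out, with $K\ge1$. Put
$$Q=2+n+L+M+F+\|g_0\|+\|B_0\|+\|B_0^{-1}\|+\sigma+\sigma^{-1}+\epsilon^{-1}+\nu^{-1},\qquad\ell=\ln(QK),$$
omitting $\nu^{-1}$ if $\nu=0$. The letter $C$ denotes constants that depend only on $\eta,\tau,\theta$. Define
$$A_k=\int_0^1H(x_k+td_k)\,dt,\qquad e_k=\frac{d_k}{\|d_k\|},\qquad a_k=e_k^TA_ke_k,\qquad b_k=e_k^TB_ke_k.$$
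Then $y_k=A_kd_k$. By (4), (5), (7) and (8),
$$f_k-f_{k+1}\ge\eta\theta\gamma_k\|d_k\|,\qquad\frac{\delta_k}{\max\{1,\|d_k\|/R_k\}}\le a_k\le L. \tag{9}$$

Since $G_k>\epsilon$, the counter $j$ is at most $\log_2(\|g_0\|/\epsilon)\le C\ell$. Also $\|B_{k+1}\|\le\|B_k\|+L^2/a_k+\nu\delta_k$. Together with (8) and (9), this gives
$$|\ln\gamma_k|,\ |\ln R_k|,\ |\ln\delta_k|,\ |\ln a_k|,\ \ln\|B_k\|\le C\ell,\qquad|\ln\alpha_k|\le C\ell\ \text{ for short }k. \tag{10}$$
We measure progress by
$$V=\sum_{k<K}\frac{f_k-f_{k+1}}{\gamma_k}\Big(\frac1{R_k}+\frac M{\delta_k}\Big).$$
By (9),
$$\sum_{k<K}\|d_k\|\Big(\frac1{R_k}+\frac M{\delta_k}\Big)\le CV. \tag{11}$$

For a symmetric matrix $X$ with $e_k^TXe_k>0$, let
$$S_k(X)=X-\frac{Xe_ke_k^TX}{e_k^TXe_k}.$$
Then $w^TS_k(X)w=\min_t(w+te_k)^TX(w+te_k)$. Consequently
$$X\succeq Y,\ \ e_k^TYe_k>0\quad\Longrightarrow\quad S_k(X)\succeq S_k(Y), \tag{12}$$
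even if $Y$ is indefinite. For $X\succ0$ and $\beta>0$, the usual BFGS determinant formula reads
$$\det\Big(S_k(X)+\beta\frac{y_ky_k^T}{y_k^Td_k}\Big)=\frac{\beta a_k}{e_k^TXe_k}\det X. \tag{13}$$

We now construct the majorant. Fix $\kappa\in(0,1]$ and put $\omega_k=\kappa^3\delta_k$. The number $\kappa$ is used only in the analysis, and the constants $C$ do not depend on it.

**Lemma 2.4.** *There are matrices $X_0,\dots,X_{K-1}$ such that*
$$X_k\succeq B_k,\qquad X_k\succeq A_k+\omega_kI,\qquad X_{k+1}\succeq S_k(X_k)+\frac{y_ky_k^T}{y_k^Td_k}, \tag{14}$$
*the last for $k<K-1$. Moreover, the numbers $\xi_k=e_k^TX_ke_k$ and $u_k=\ln(\xi_k/b_k)\ge0$ satisfy*
$$U:=\sum_{k<K}u_k\le C\big(n\ell+\kappa K+\ell\kappa^2K+\ell\kappa^{-3}V\big). \tag{15}$$

*Proof.* Say that a pair $(X,T)$ *covers* $A$ at level $\omega$ if $X\succeq A+\omega T$ and $I\preceq T\preceq2I$.

We first describe a *repair*. Suppose that $X\succ0$ and $X\succeq A+\omega(T-N)$, where $T\preceq2I$ and $N\succeq0$. Let $Z=\sum(2-\lambda_i)v_iv_i^T$, summed over the orthonormal eigenpairs of $T-N$ with $\lambda_i<1$. Then $(X+\omega Z,\,T-N+Z)$ covers $A$. Each nonzero eigenvalue of $Z$ exceeds $1$. Adding the rank-one terms one at a time and using Bernoulli's inequality, we get
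$$\ln\det(X+\omega Z)-\ln\det X\le\operatorname{tr}Z\cdot\ln(1+\omega\|X^{-1}\|). \tag{16}$$

Start with $X=B_0+(L+2\delta_0)I$ and $T=2I$. This pair covers $H_0$ at level $\omega_0$. Suppose now that $X\succeq B_k$ and that $(X,T)$ covers $H_k$ at level $\omega=\omega_k$. Apply a repair with $A=A_k$ and $N=[A_k-H_k]_+/\omega$, and call the result $(X_k,T_k)$. It covers $A_k$.

Next put
$$Y=S_k(X_k)+(1+\kappa)\frac{y_ky_k^T}{y_k^Td_k}+(B_{k+1}-\bar B_{k+1}).$$
By (12), $Y\succeq B_{k+1}$. We also apply (12) to $X_k\succeq A_k+\omega T_k$, and use the inequality $(v+w)(v+w)^T\preceq(1+\kappa)vv^T+2\kappa^{-1}ww^T$. This gives
$$S_k(X_k)\succeq A_k+\omega T_k-\frac{(1+\kappa)A_ke_ke_k^TA_k+2\kappa^{-1}\omega^2T_ke_ke_k^TT_k}{a_k}.$$
Since $y_ky_k^T/y_k^Td_k=A_ke_ke_k^TA_k/a_k$, it follows that $Y\succeq H_{k+1}+\omega(T_k-N')$, where
$$N'=\frac{2\omega}{\kappa a_k}T_ke_ke_k^TT_k+\frac{[H_{k+1}-A_k]_+}\omega.$$
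A second repair gives a pair that covers $H_{k+1}$ at level $\omega_k$, and hence at every lower level. The induction continues, and (14) holds.

By (A2) and (9),
$$\operatorname{tr}N+\operatorname{tr}N'\le\frac{M\|d_k\|}{\kappa^3\delta_k}+8\kappa^2\Big(1+\frac{\|d_k\|}{R_k}\Big).$$
The matrix $T$ starts at $2I$ and never exceeds it. So the total trace of all the matrices $Z$ is at most the total trace of all the $N$ and $N'$. By (11), this is at most $C(\kappa^2K+\kappa^{-3}V)$.

The logarithm on the right of (16) is at most $C\ell$ in every repair. If $\nu>0$, the matrix being repaired dominates either $B_0$ or some $B_{i+1}\succeq\nu\delta_iI$, and (10) applies. If $f$ is convex, the matrix in the first repair dominates $\omega I$. In the second repair, $Y$ dominates the BFGS update of $\omega I$ by (12). The inverse BFGS formula then gives $\omega\|Y^{-1}\|\le(1+L/a_k)^2+\delta_k/a_k$, and (10) applies again.

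Finally, follow the quantity $\ln\det X-\ln\det B$ through the construction. It starts at no more than $Cn\ell$ and is always nonnegative. By (13), updating the two matrices changes it by $\ln(1+\kappa)-u_k$. Adding the same nonnegative multiple of $I$ to both does not increase it, because $X\succeq B\succ0$ implies $\operatorname{tr}X^{-1}\le\operatorname{tr}B^{-1}$. The repairs add at most $C\ell(\kappa^2K+\kappa^{-3}V)$. This proves (15). ∎

Call iteration $k$ *local* if $\|d_k\|\le R_k$ and $2M\|d_k\|\le\omega_k$.

**Lemma 2.5.** *If iteration $k$ is local and $t_k<1$, then $\xi_k\ge\frac32b_k$.*

*Proof.* The final value $t^+$ in Step 3 violates (4) and satisfies $t^+\le\min\{1,2t_k\}$. By Taylor's theorem, there is a point $z\in[x_k,x_k+2d_k]$ with
$$\tfrac12t^+q_k^TH(z)q_k>(1-\eta)\pi_k\ge\tfrac34q_k^TB_kq_k.$$
Thus $e_k^TH(z)e_k>\frac32b_k$. Since $\|H(z)-A_k\|\le2M\|d_k\|\le\omega_k$, (14) gives $X_k\succeq H(z)$. ∎

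Call an index $k<K-1$ *regular* if iterations $k$ and $k+1$ are both short and local and $\gamma_{k+1}=\gamma_k$. Put
$$\Lambda_k=\ln\det(B_k+\delta_kI).$$
Negative curvature can drive $\det B_k$ towards zero, so (13) alone does not control the ratios $b_k/a_k$. The next lemma shows that the test in Step 2 lets us use the shifted determinant instead.

**Lemma 2.6.** *If $k$ is regular, then $t_k\le1$ and*
$$\ln(b_k/a_k)\le\Lambda_k-\Lambda_{k+1}+11\theta.$$

*Proof.* We drop the index $k$. In a short iteration, $P(\alpha)\le\theta\gamma\max\{\alpha,R\}$ for all $\alpha\ge0$. Since $R=\theta\gamma/(2\delta)$,
$$\delta g^T(B+\delta I)^{-1}g=2\delta\max_{\alpha\ge0}\big\{P(\alpha)-\tfrac12\delta\alpha^2\big\}\le\theta^2\gamma^2.$$
The same holds at $k+1$. Moreover, $B_{k+1}+\delta I\preceq(1+\nu)(\bar B_{k+1}+\delta I)$. With $\rho=1.01\,\theta$, we obtain
$$\delta g^T(B+\delta I)^{-1}g\le\rho^2\gamma^2,\qquad\delta g_{k+1}^T(\bar B_{k+1}+\delta I)^{-1}g_{k+1}\le\rho^2\gamma^2. \tag{17}$$

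Let $E=S_k(B)+\delta I$, and define the norm $|w|_E=(\delta w^TE^{-1}w)^{1/2}$. Since $Ee=\delta e$, we have $|e^Tw|\le|w|_E$. With $h_0=Be/b$ and $h_1=Ae/a$,
$$B+\delta I=E+bh_0h_0^T,\qquad\bar B_{k+1}+\delta I=E+ah_1h_1^T,\qquad e^Th_0=e^Th_1=1.$$
For $\beta>0$, the Sherman–Morrison formula gives
$$\delta w^T(E+\beta hh^T)^{-1}w=\min_\lambda\big\{|w+\lambda h|_E^2+\delta\lambda^2/\beta\big\}.$$
Apply this to (17), noting that $g_{k+1}=g+a\|d\|h_1$. We find numbers $\lambda_0,\lambda_1$ with
$$|g+\lambda_ih_i|_E\le\rho\gamma\quad(i=0,1),\qquad\big|\lambda_1-a\|d\|\big|\le\rho\gamma\sqrt{a/\delta}. \tag{18}$$

By (8), the number $s=-g^Te$ satisfies $\gamma\le s\le|g|_E$. Hence (18) gives
$$|\lambda_i-s|\le\rho s,\qquad(1-\rho)|g|_E\le\lambda_i|h_i|_E\le(1+\rho)|g|_E.$$
Therefore
$$1\le|h_1|_E\le\Big(\frac{1+\rho}{1-\rho}\Big)^2|h_0|_E. \tag{19}$$

From (18) and $\|d\|\le R$ we also get
$$1-\rho\le\frac{\lambda_1}\gamma\le\rho\sqrt{\frac a\delta}+\frac{\theta a}{2\delta}.$$
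If $a\le\delta/\theta$, the right side is less than $0.6$, which is impossible. So $a>\delta/\theta$.

If $t_k>1$, then (5) failed at $t=1$, so the mean of $e^TH(\cdot)e$ on $[x_k,x_k+q_k]$ is less than $\delta$. This would give $a<\delta+M\|d\|\le2\delta$. Hence $t_k\le1$.

Finally, by (19) and $\delta/a<\theta$,
$$\frac{\det(\bar B_{k+1}+\delta I)}{\det(B+\delta I)}=\frac ab\cdot\frac{|h_1|_E^2+\delta/a}{|h_0|_E^2+\delta/b}\le\frac ab(1+\theta)\Big(\frac{1+\rho}{1-\rho}\Big)^4.$$
Replacing $\bar B_{k+1}$ by $B_{k+1}$ costs a factor of at most $(1+\nu)^n\le\exp\theta$. The result follows from $2\theta+8\rho/(1-\rho)\le11\theta$. ∎

**Lemma 2.7.** *If $k$ is regular, then*
$$\ln\frac{\alpha_{k+1}}{\alpha_k}\le-1+22u_k+u_{k+1}+11\ln\frac{b_k}{a_k}.$$

*Proof.* We drop the index $k$ and write $+$ for the index $k+1$. Put $r=\mu\|q\|$ and $z=tAe-Be$. By (6) and $P(\alpha)=\gamma\alpha$,
$$(\gamma-r)\alpha=\tfrac12b\|q\|^2>0,\qquad g_+=-\mu q+\|q\|z.$$
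Since $\|q_+\|\le\alpha_+$,
$$\gamma\alpha_+=-g_+^Tq_+-\tfrac12b_+\|q_+\|^2\le r\alpha_++\frac{\|q\|^2(z^Te_+)^2}{2b_+}.$$
Combining these relations gives
$$\frac{\alpha_+}\alpha\le\frac{(z^Te_+)^2}{b\,b_+}. \tag{20}$$

Both iterations are local, so $a_+\ge\delta$ by (9), and $\|A_+-A\|\le\omega\le\delta$. Therefore
$$e_+^TAe_+\ge0. \tag{21}$$
This inequality takes the place of convexity in what follows.

We first bound $\zeta=e_+^TXe_+$. Write $e_+=w+\beta e$ with $w^TXe=0$, and put $c=e_+^TAe$. By (14) and (21),
$$w^TXw+\frac{c^2}a\le\xi_+,\qquad w^TXw\ge w^TAw\ge\beta^2a-2\beta c.$$
Thus both $c^2/a$ and $(\beta a-c)^2/a$ are at most $\xi_+$, and so $\beta^2a\le4\xi_+$. Since $\xi\ge a$,
$$\zeta=w^TXw+\beta^2\xi\le5\xi_+\xi/a. \tag{22}$$

The matrices $X-A$ and $X-B$ are positive semidefinite. The Cauchy–Schwarz inequality and (21) give
$$(e_+^T(X-A)e)^2\le(\xi-a)\zeta,\qquad(e_+^T(X-B)e)^2\le(\xi-b)\zeta.$$
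Hence $(e_+^T(A-B)e)^2\le2(2\xi-a-b)\zeta$. If $t<1$, Lemma 2.5 also gives $(e_+^TBe)^2\le b\zeta\le2(\xi-b)\zeta$. By Lemma 2.6, $t\le1$, and $z=t(A-B)e-(1-t)Be$. In all cases, therefore,
$$(z^Te_+)^2\le2(2\xi-a-b)\zeta. \tag{23}$$

Let $v=\ln(\xi^2/(ab))=2u+\ln(b/a)$. Then $(2\xi-a-b)/\xi\le v$. From (20), (22) and (23),
$$\frac{\alpha_+}\alpha\le10v\exp(v+u_+)\le\exp(-1+11v+u_+).\qquad∎$$

## 3. Global convergence and complexity

**Theorem 3.1.** *Assume (A1)–(A3) and $\epsilon>0$. Then Algorithm (B) stops after $K$ iterations, where*
$$K\le C\Big(n\ln^2Q+\Big(\sqrt\sigma+\frac M{\sqrt\sigma}\Big)W\ln^7Q\Big),\qquad W=\sum_{k<K}\frac{f_k-f_{k+1}}{G_k^{3/2}}\le\frac F{\epsilon^{3/2}}. \tag{24}$$
*The number of function and gradient evaluations is at most $C\ln Q$ times this bound. The constants $C$ depend only on $\eta,\tau,\theta$.*

*Proof.* Let $K\ge1$ be any number of completed iterations. We first count three kinds of iterations.

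- By (11), at most $C\kappa^{-3}V$ iterations are not local.
- By Lemma 2.5, at most $U/\ln\frac32$ local iterations have $t_k<1$.
- By (4) and (7), a long iteration with $t_k\ge1$ has $f_k-f_{k+1}\ge\eta\theta\gamma_kR_k$. There are at most $CV$ of these.

Every iteration that is long or not local is of one of these kinds. Also, $\gamma_k$ changes at most $C\ell$ times. Hence the number $J$ of indices $k<K$ that are not regular satisfies
$$1\le J\le C(U+\kappa^{-3}V+\ell). \tag{25}$$

For regular $k$, Lemmas 2.6 and 2.7 and $121\theta\le\frac12$ give
$$\tfrac12\le\ln\frac{\alpha_k}{\alpha_{k+1}}+11(\Lambda_k-\Lambda_{k+1})+22u_k+u_{k+1}. \tag{26}$$
We sum (26) over the regular indices. They form at most $J$ runs of consecutive integers. On each run the first term telescopes to at most $C\ell$, by (10).

For the second term, (10) gives $|\Lambda_k|\le Cn\ell$. For every $k<K-1$,
$$B_{k+1}+\delta_{k+1}I\preceq(1+\nu)\Big(B_k+\delta_kI+\frac{y_ky_k^T}{y_k^Td_k}\Big),$$
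and so
$$\Lambda_{k+1}-\Lambda_k\le\theta+\ln\Big(1+\frac{L^2}{a_k\delta_k}\Big)\le C\ell.$$
The sum of $\Lambda_k-\Lambda_{k+1}$ over regular $k$ is therefore at most $Cn\ell+C\ell J$. We conclude that
$$K-J\le C(n\ell+\ell J+U).$$

Inserting (25) and (15), we find a constant $C_1\ge1$, independent of $\kappa$, such that
$$K\le C_1\big(n\ell^2+(\kappa\ell+\kappa^2\ell^2)K+\ell^2\kappa^{-3}V\big).$$
The choice $\kappa=1/(4C_1\ell)$ yields
$$K\le C(n\ell^2+\ell^5V). \tag{27}$$

By Step 1 and $j\le C\ell$,
$$V\le C\ell^{3/2}\big(\sqrt\sigma+M/\sqrt\sigma\big)W.$$
Since $G_k>\epsilon$, we have $W\le F\epsilon^{-3/2}$. Thus (27) implies $K\le CQ^4\ln^7(QK)$. It follows that the algorithm stops and that $\ell\le C\ln Q$. This proves (24).

It remains to count evaluations. By (7), (8) and (10), $\ln(1/\pi_k)\le C\ell$. Moreover,
$$\frac{\|q_k\|^2}{\pi_k}\le\frac1{b_k}\le\frac{\exp u_k}{a_k}.$$
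By Lemma 2.3, iteration $k$ makes at most $C(\ell+u_k)$ trials. Each trial uses one function value and at most one gradient. The total is at most $C(\ell K+U)$, and (15) and (27) complete the proof. ∎

If $H$ is $M_2$-Lipschitz in the spectral norm, the choice $\sigma=n$ gives $\tilde O(n+\sqrt n(1+M_2)F\epsilon^{-3/2})$ evaluations, with no knowledge of $L$, $M_2$ or $F$. The choice $\sigma=M$ gives $\tilde O(n+\sqrt MF\epsilon^{-3/2})$. For the functions in the example of Remark 2.1, the dimension then enters only through the additive term and the logarithms.

**Corollary 3.2.** *If (A1)–(A3) hold and $\epsilon=0$, then Algorithm (B) either stops at a stationary point or generates an infinite sequence with $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* The tolerance affects only the stopping test. Apply Theorem 3.1 with each positive tolerance. ∎

## 4. Convergence rate

The same algorithm is faster when the gradient controls the optimality gap.

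**Theorem 4.1.** *Assume (A1)–(A3) and $\epsilon>0$, and put $\Gamma=\sqrt\sigma+M/\sqrt\sigma$.*

*(i) Let $f$ be convex with a minimizer $x^*$, and let $\|x-x^*\|\le D$ whenever $f(x)\le f_0$. Then Algorithm (B) stops within $\tilde O(n+\Gamma D\epsilon^{-1/2})$ evaluations, at a point with $f(x)-f(x^*)\le D\epsilon$.*

*(ii) Let $\|g(x)\|^2\ge2m(f(x)-\inf f)$ whenever $f(x)\le f_0$, for some $m>0$. Then Algorithm (B) stops within $\tilde O(n+\Gamma F^{1/4}m^{-3/4})$ evaluations.*

*Here $\tilde O$ hides a factor $C\ln^8Q$.*

*Proof.* We estimate $W$ in (24). Each $G_k$ equals $\|g_i\|$ for some $i\le k$, and $f_k\le f_i$.

In case (i), convexity gives $f(x)-f(x^*)\le D\|g(x)\|$ on the level set. The iterations that share one value of $G$ therefore contribute at most $DG^{-1/2}$ to $W$. These values exceed $\epsilon$, and each is at most half the preceding one. Hence $W\le4D\epsilon^{-1/2}$.

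In case (ii), $G_k^2\ge2m(f_k-\inf f)$. Therefore
$$W\le\int_0^F(2ms)^{-3/4}\,ds=4F^{1/4}(2m)^{-3/4}.\qquad∎$$

Part (i) allows $\nu=0$. It gives the rate $\tilde O(1/k^2)$ in function value with the BFGS update entirely unmodified.

For the local rate we use the following result of Byrd and Nocedal [2, Theorem 3.2]. Let $\{B_k\}$ be generated by the BFGS formula from a positive definite matrix, with $y_k^Td_k>0$. Suppose that $\sum_k\|y_k-H_*d_k\|/\|d_k\|<\infty$ for some $H_*\succ0$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and
$$\|(B_k-H_*)d_k\|=o(\|d_k\|). \tag{28}$$

**Theorem 4.2.** *Assume (A1)–(A3) and $\epsilon=0$. Suppose that Algorithm (B) generates an infinite sequence $x_k\to x^*$ with $H_*=H(x^*)\succ0$. Then $B_{k+1}=\bar B_{k+1}$ and $d_k=-B_k^{-1}g_k$ for all large $k$, and $\{x_k\}$ converges to $x^*$ Q-super-linearly.*

*Proof.* Constants in this proof may depend on the run. By Corollary 3.2, $g(x^*)=0$. Since $G_k<2\min_{i\le k}\|g_i\|$, we have $G_k\to0$, $j\to\infty$ and $\delta_k\to0$.

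For large $k$, $G_k$ is the gradient norm at an iterate $x_i$ near $x^*$ with $i\le k$. As $f_k\le f_i$ and $H_*\succ0$,
$$f_k-f(x^*)=O(G_k^2),\qquad\|x_k-x^*\|=O(G_k).$$
As in Theorem 4.1(ii), $W$ is then bounded independently of the tolerance. So (24) gives $G_k=O(\exp(-c_1k^{1/7}))$ for some $c_1>0$. By (A2), the numbers $\epsilon_k=\|A_k-H_*\|$ are summable.

Let $\psi(B)=\operatorname{tr}(H_*^{-1}B)-\ln\det(H_*^{-1}B)$ and $\beta_k=d_k^TB_kd_k/d_k^TH_*d_k$. By (13) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
\psi(\bar B_{k+1})-\psi(B_k)&=-\frac{d_k^TB_kH_*^{-1}B_kd_k}{d_k^TB_kd_k}+\frac{y_k^TH_*^{-1}y_k}{y_k^Td_k}-\ln\frac{a_k}{b_k}\\
&\le1-\beta_k+\ln\beta_k+O(\epsilon_k)\le O(\epsilon_k).
\end{aligned}$$
When the shift in Step 4 is used, it at least doubles the determinant and adds only $O(\delta_k)$ to the trace term. For large $k$ it therefore decreases $\psi$. Thus $\psi(\bar B_k)$ is bounded above, and the eigenvalues of $\bar B_k$ are bounded away from zero. Since $\delta_k\to0$, the shift is used only finitely often.

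The result of Byrd and Nocedal now applies to the remaining iterations. Because $\gamma_k/\|g_k\|\to0$, Remark 2.2 gives $q_k=-B_k^{-1}g_k$ for large $k$, and $q_k\to0$. By (28),
$$f(x_k+q_k)-f_k=\big(\tfrac12+o(1)\big)g_k^Tq_k,$$
so $t=1$ satisfies (4) for large $k$. It also satisfies (5), since $H_*\succ0$ and $\delta_k\to0$. Hence $d_k=q_k$, and
$$\|g_{k+1}\|=\|(A_k-B_k)d_k\|=o(\|g_k\|).$$
Since $H_*\succ0$, this is Q-super-linear convergence. ∎

## 5. Conclusions and future research

We chose the trust region radius so that the model predicts a prescribed decrease per unit of radius. With this radius, a line search and an arbitrarily small eigenvalue floor, BFGS has evaluation complexity $\tilde O(n+\sqrt n\,\epsilon^{-3/2})$ for functions that are bounded below and have a bounded Lipschitz Hessian. The matrices need not be assumed bounded. At a limit with positive definite Hessian, the Dennis–Moré condition is a consequence of the algorithm.

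The bounds count evaluations in exact arithmetic. A direct implementation of Steps 2 and 4 uses an eigendecomposition at each iteration. We have not optimized the constants or the logarithmic factors, and we report no numerical experiments. Our proof leaves open whether the floor can be removed for nonconvex functions, and whether a BFGS method can attain the factor $n^{1/3}$ of [1].
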